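\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\Nb}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\PR}{\mathcal{PR}}
\newcommand{\pre}{\sqsubseteq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Place selections that preserve collectives are computable with positive probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kamae's theorem tells which selection functions preserve normal numbers, among those that look only at coordinates. We study the place selections of von Mises, which may look at the whole past of the sequence and need not be effective. We show that if such a rule preserves Church's collectives, then in every cylinder, with positive probability, all its decisions are those of one computable rule. It suffices that the selected sequences pass one fixed computable frequency test. For Wald's collectives of any countable family of rules, the conclusion holds relative to finitely many members of the family. It also holds for rules that preserve computable or partial computable randomness, provided that they select with positive lower density. The probability has no positive lower bound, and the admissible rules do not form a Borel set. As a corollary, only computable sequences preserve any of these notions under bitwise addition, or are low for them.
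\end{abstract}

\section{Introduction}
This paper is about the rules for choosing a subsequence under which a random sequence stays random. Such rules are called {\it admissible}. Kamae's theorem and its algorithmic analogies treat rules that depend only on coordinates. We treat rules that depend on the past of the sequence in an arbitrary way.

Let $\Omega$ and $S$ be the sets of infinite and of finite binary sequences. We write $|s|$ for length, $\pre$ for the prefix relation, $x_1^n:=x_1\cdots x_n$ and $\Delta(s):=\{x\in\Omega\mid s\pre x\}$. Let $\lambda$ be the uniform measure, and let $\lambda_s$ and $E_s$ be probability and expectation conditioned on $\Delta(s)$. For $x,y\in\Omega$, the sequence $x/y$ lists the bits $x_i$ with $y_i=1$.

Kamae \cite{kamae} (see also Weiss \cite{weiss}) proved that for $y$ of positive lower density the following are equivalent:\\
(i) $y$ has Kamae entropy zero.\\
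(ii) $x/y$ is normal for every normal $x$.

Van Lambalgen \cite{lambalgen} asked for an analogy with Kolmogorov complexity in (i) and Martin-L\"of randomness in (ii). Takahashi \cite{takahashi1} gave an analogy for complexity rates, assuming that $y$ has positive density and is weakly random for a computable measure. In \cite{takahashi2} he also treated $y$ that have infinitely many ones and are Martin-L\"of random for a computable measure. Such a $y$ is computable if and only if $x/y$ is Martin-L\"of random relative to $y$ for every Martin-L\"of random $x$. For rules that depend on the past, Agafonov \cite{agafonov} and Kamae and Weiss \cite{kw} gave sufficient conditions for preserving normality. Our aim is a necessary condition, for the collectives of von Mises, that applies to every such rule.

A {\it rule} is any function $\phi:S\to\{-1,0,1\}$. The output $x/\phi$ is obtained by reading $x$ from the left. The bit $x_{n+1}$ is omitted if $\phi(x_1^n)=0$, copied if $\phi(x_1^n)=1$, and complemented if $\phi(x_1^n)=-1$. For $s\in S$ we define $s/\phi$ in the same way. A rule with values in $\{0,1\}$ is a {\it place selection}; the case $\phi(s)=y_{|s|+1}$ gives $x/y$. A rule is {\it admissible} for a class $\mathcal X\subset\Omega$ if for all $x\in\mathcal X$ the output $x/\phi$ is finite or belongs to $\mathcal X$.

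A partial place selection $\psi$ is {\it fair} on $x$ if it is undefined on some prefix of $x$, or $x/\psi$ is finite, or the frequency of ones in $x/\psi$ tends to $1/2$. Let $\W$ be a countable set of total place selections. Wald's collectives for $\W$ are the sequences on which all members of $\W$ are fair \cite{wald}. Taking the computable place selections gives the class $\C$ of Church's collectives \cite{church}. We say {\it $\W$-computable} for ``computable from finitely many members of $\W$''. Let $\M(\W)$ be the set of sequences on which every partial $\W$-computable place selection is fair. It is contained in Wald's class, and $\M:=\M(\emptyset)$ is the class of Mises--Wald--Church collectives.

A {\it martingale} is a function $d\geq0$ on $S$ with $2d(s)=d(s0)+d(s1)$. For a {\it supermartingale} we require only $\geq$. Computable ones are taken to be rational valued. The domain of a partial one is closed under prefixes, and contains $s0$ if and only if it contains $s1$. We say that $d$ {\it succeeds} on $x$ if it is defined and unbounded on the prefixes of $x$. Let $\CR$ (resp.\ $\PR$) be the set of sequences on which no total (resp.\ partial) computable martingale succeeds. These are the computably random and the partial computably random sequences. We have $\PR\subset\CR\subset\C$ and $\PR\subset\M\subset\C$, see \cite{niesbook,amwz}.

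Two rules $\phi,\phi'$ {\it agree along} $x$ if $\phi(x_1^n)=\phi'(x_1^n)$ for all $n\geq0$. We call $\phi$ {\it locally $\W$-computable} if for every $s\in S$ there is a total $\W$-computable rule $\phi'$ such that
\[\lambda_s\{x\mid \phi\text{ and }\phi'\text{ agree along }x\}>0 .\]
If $\W=\emptyset$ we say {\it locally computable}.

Church postulated that the admissible place selections are the computable ones. We show that his collectives force this postulate locally: every rule that is admissible for $\C$ or for $\M$ is locally computable. The same holds for $\CR$ and $\PR$ under a density assumption like Kamae's.

The closest earlier results concern oracles and translations. Nies \cite{nies} proved that only computable oracles are low for computable randomness, and Kjos-Hanssen \cite{kjos} proved the same for Kolmogorov--Loveland randomness. Kuyper and Miller \cite{km} proved that bitwise addition of $y$ preserves Martin-L\"of randomness exactly when $y$ is $K$-trivial. In our problem the test has no oracle and does not know which coordinates it is shown, and the rule can react to every bit of the input. Nies's theorem follows as a special case (Corollary~\ref{cor2}).

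\section{Results}

\begin{theorem}\label{th1}
There is a computable place selection $\psi$ with the following property. Let $\W$ be any countable set of place selections and $\phi$ any rule. Suppose that for every $x\in\M(\W)$, either $x/\phi$ is finite or $\psi$ is fair on $x/\phi$. Then $\phi$ is locally $\W$-computable. In particular, every rule that is admissible for $\C$ or for $\M$ is locally computable.
\end{theorem}

\begin{theorem}\label{th2}
Let $\phi$ be a rule such that
\begin{equation}\label{pace}
\text{for every $x\in\PR$ there is a computable $g$ with }\ \forall n\ \ |x_1^{g(n)}/\phi|\geq n .
\end{equation}
This holds if $\liminf_n|x_1^n/\phi|/n>0$ for all $x\in\PR$. If $x/\phi\in\C$ for every $x\in\PR$, then $\phi$ is locally computable. In particular, every rule that satisfies (\ref{pace}) and is admissible for $\CR$ or for $\PR$ is locally computable.
\end{theorem}

The idea is as follows. The test $\psi$ waits for a {\it signal}, a long block with a very small bias whose size names the output that precedes it. It then selects a short block. By admissibility, some effective gambler on $x$ wins whenever that block consists of ones. He gains almost nothing from the bias, so he must risk capital after a true signal. Near his least capital on sequences without signals, he cannot afford to respond to a false one. We therefore learn the output by presenting each bias to him and observing when he risks capital.

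Small biases that escape frequency tests go back to van Lambalgen \cite{lambalgen} and Shen \cite{shen}, and the passage from selections to bets of a fixed fraction is as in \cite{amwz}. Lemma~\ref{baire} is a category argument of the kind used for lowness in \cite{nies,bm}, with the usual treatment of partial martingales \cite{bhkm,bds}.

For a function $d$ on strings we write $d(x):=\lim_n d(x_1^n)$ when the limit exists. We use the convergence theorem for nonnegative supermartingales and the maximal inequality $\lambda_s\{\sup_{n\geq|s|}d(x_1^n)\geq a\}\leq d(s)/a$.

\medskip
{\it Small biases.}
Divide the positive integers into consecutive intervals $I_1,I_2,\ldots$ with $|I_c|=8c^2\,3^{16c}$. Let $m_0:=1$, and for $r\in I_c$ let
\[\theta_r:=\frac1{16c^2m_{r-1}},\qquad m_r:=\frac{16c}{\theta_r^2}.\]
The $m_r$ are increasing integers, $\theta_r\leq1/16$ and $\theta_r\to0$.

A {\it tilt of type $r$ at $s$} is a function $\Gamma$ on the extensions of $s$, with $\Gamma(s)=1$, such that at each $w$ either $\Gamma(w0)=\Gamma(w1)=\Gamma(w)$ or
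\[\{\Gamma(w0),\Gamma(w1)\}=\{(1-\theta_r)\Gamma(w),\,(1+\theta_r)\Gamma(w)\}.\]
In the second case $w$ is {\it active}, and we require that every path has at most $m_r$ active nodes. A tilt is a bounded martingale. Hence $\Gamma(x)\lambda_s(dx)$ is a probability measure. Under it every bit has conditional probability in $[1/4,3/4]$ given the past.

\begin{lemma}\label{tilt}
(i) If $\Gamma,\Gamma'$ are tilts at $s$ of different types, then $E_s[\Gamma\Gamma']\leq2$.\\
(ii) Given $c$ and a table $h:\{0,1\}^l\to[0,2]\cap\mathbb Q$, we can compute $r\in I_c$ such that every tilt $\Gamma$ of type $r$ at the empty string satisfies
\[2^{-l}\sum_{|w|=l}h(w)(\Gamma(w)-1)\leq 1/c .\]
\end{lemma}
Proof)
Let $\Gamma,\Gamma'$ have types $r\geq r'$, with $r\in I_c$. In one step the product $\Gamma\Gamma'$ is multiplied on average by $1\pm\theta_r\theta_{r'}$ if both are active, and by $1$ otherwise. So the product becomes a supermartingale if we divide it by $1+\theta_r\theta_{r'}$ at each common active node. Every path has at most $m_{r'}$ such nodes. Therefore
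\[E_s[\Gamma\Gamma']\leq(1+\theta_r\theta_{r'})^{m_{r'}}\leq
\begin{cases}1+1/(8c^2)&\text{if }r'<r,\\ 3^{16c}&\text{if }r'=r.\end{cases}\]
This proves (i).

For (ii), suppose that each $r\in I_c$ has a tilt $\Gamma_r$ that violates the inequality. Let $V$ be the average of the functions $\Gamma_r(x)-1$ over $r\in I_c$. Then $E[h(x_1^l)V]>1/c$. On the other hand,
\[E[V^2]\leq \frac{3^{16c}}{|I_c|}+\frac1{8c^2}=\frac1{4c^2},\]
so $E[h(x_1^l)V]\leq1/c$ by the Cauchy--Schwarz inequality. Hence a suitable $r$ exists. We can find it because each type has only finitely many tilts up to length $l$.
\qed

\medskip
{\it The test.}
Fix a computable list $(p_c,v_c)$, $c\geq1$, of all pairs of a program and a string. Run $p_c$ on the input
\[n_c:=|v_c|+\max_{r\in I_c}m_r .\]
If it outputs a table $h$, let $r$ be given by Lemma~\ref{tilt}(ii), and call $(c,v_c,r)$ a {\it signal}. Enumerate the signals computably and without repetition as $(c_i,u_i,r_i)$, $i\geq1$. The $c_i$ are distinct, the $r_i$ are distinct, and every string equals $u_i$ for infinitely many $i$.

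For $v\in S$ let $\Lambda_i(v):=1$ unless $u_i\pre v$, in which case
\[\Lambda_i(v):=\prod_{|u_i|<n\leq\min(|v|,\,|u_i|+m_{r_i})}\bigl(1+\theta_{r_i}(2v_n-1)\bigr).\]
This is a tilt of type $r_i$. Let
\[U_i:=\{z\in\Omega\mid\Lambda_i(z)\geq2^{c_i}\}\subset\Delta(u_i).\]
Membership in $U_i$ is decided by the first $|u_i|+m_{r_i}$ bits. Since $(\sqrt{1+\theta}+\sqrt{1-\theta})/2\leq1-\theta^2/8$, we have
\begin{equation}\label{detect}
E_{u_i}\bigl[\Lambda_i1_{\Omega\setminus U_i}\bigr]\leq2^{c_i/2}E_{u_i}\bigl[\sqrt{\Lambda_i}\bigr]\leq2^{c_i/2}e^{-2c_i}\leq1/2 .
\end{equation}

Choose a computable sequence $t_i$ with $t_i\geq|u_i|+m_{r_i}$ and $t_{i+1}\geq t_i+i!$. The rule $\psi$ acts on $z$ as follows. If $z\in U_i$ and $z$ lies in exactly $j$ of the sets $U_1,\ldots,U_i$, then $\psi$ selects the $j!$ bits that follow $z_1^{t_i}$. It selects nothing else. Thus $\psi$ is a total computable place selection.

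We say that $z$ has a {\it hit} at $i$ if $z\in U_i$ and these $j!$ bits are all ones. Since $j!/(1!+\cdots+j!)\to1$, the rule $\psi$ is not fair on a sequence with infinitely many hits.

\medskip
{\it Strategies.}
We prove both theorems together. For Theorem~\ref{th2}, a {\it strategy} is a partial computable martingale. For Theorem~\ref{th1}, it is a partial $\W$-computable supermartingale $d$ for which there is $\delta>0$ with
\begin{equation}\label{robust}
2d(s)\geq d(s0)+d(s1)+\delta\,|d(s0)-d(s1)|
\end{equation}
whenever the terms are defined. In both cases there are countably many strategies. The defining relation is preserved by sums, by positive rational multiples and by stopping.

Call $x$ {\it typical} if no strategy succeeds on it. For Theorem~\ref{th2} this means $x\in\PR$. For Theorem~\ref{th1} it implies $x\in\M(\W)$. Indeed, suppose that a partial $\W$-computable place selection extracts from $x$ an infinite sequence in which the bit $b$ has upper frequency greater than $1/2+\epsilon$. At each selected place, multiply the capital by $1+\delta-\delta^2$ if the bit is $b$, and by $1-\delta-\delta^2$ otherwise. This satisfies (\ref{robust}). For infinitely many $n$, the logarithm of the capital after $n$ selections is at least $n(2\epsilon\delta-O(\delta^2))$. So the strategy succeeds if $\delta$ is a small rational.

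A {\it condition} is a pair $(\sigma,d)$, where $d$ is a strategy started at $\sigma$ and defined on all extensions of $\sigma$, such that $d(\sigma)<1$ and $d$ is constant above any node at which $d\geq1$. Then $d\leq2$. The {\it tree} of the condition is $T:=\{s\sqsupseteq\sigma\mid d(s)<1\}$. Every node of $T$ has a child in $T$, so it extends to a member of the compact set $[T]$ of infinite paths. A {\it refinement} is a condition whose tree is contained in $T$.

\begin{lemma}\label{baire}
Let $O_1,O_2,\ldots$ be open sets whose intersection contains no typical sequence. Then every condition has a refinement, with tree $T'$, such that $[T']\cap O_j=\emptyset$ for some $j$.
\end{lemma}
Proof)
Suppose not. List the strategies as $e_1,e_2,\ldots$ and refine the condition in stages.

At stage $j$ the present set of paths meets $O_j$. Restrict the condition to a node $\sigma$ of its tree with $\Delta(\sigma)\subset O_j$. Call the result $(\sigma,d)$, and its tree $T$.

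If $e_j$ is undefined at some node of $T$, restrict to that node. Otherwise $e_j$ is defined on $T$, and hence at both children of each node of $T$. In that case take a rational $\epsilon>0$ with $d(\sigma)+\epsilon e_j(\sigma)<1$, and replace $d$ by $d+\epsilon e_j$, stopped when it first becomes at least $1$. This is a refinement, and $e_j<1/\epsilon$ on its tree.

By compactness some $x$ is a path of all these trees. It is typical and lies in every $O_j$, a contradiction.
\qed

\medskip\noindent
Proof of Theorems~\ref{th1} and \ref{th2})
For Theorem~\ref{th2} put $\W=\emptyset$. Fix $s_0\in S$. We look for $\phi'$ that agrees with $\phi$ with positive probability in $\Delta(s_0)$.

Suppose first that $x/\phi$ is finite with positive $\lambda_{s_0}$-probability. Then for large $n$ we may take the rule that equals $\phi$ on strings shorter than $n$ and is $0$ elsewhere. So we assume that $x/\phi$ is infinite for almost all $x\in\Delta(s_0)$.

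The rule decides on each bit before reading it. Hence, if $M$ is a martingale or a supermartingale, so is $w\mapsto M(w/\phi)$. Likewise $w\mapsto\Lambda_i(w/\phi)/\Lambda_i(s/\phi)$ is a tilt of type $r_i$ at $s$. When $s\sqsupseteq s_0$ and $u_i=s/\phi$, let
\[\nu_{s,i}(dx):=\Lambda_i(x/\phi)\,\lambda_s(dx).\]
Under this measure the bits of $x/\phi$ after $u_i$ are independent. The first $m_{r_i}$ of them are $1$ with probability $(1+\theta_{r_i})/2$, and the others are unbiased. By (\ref{detect}),
\begin{equation}\label{half}
\nu_{s,i}\{x/\phi\in U_i\}\geq1/2 .
\end{equation}

\smallskip
{\it Step 1: a condition without hits.}
Start with the condition $(s_0,0)$. For Theorem~\ref{th2} only, first apply Lemma~\ref{baire} to the open sets $\{x\mid\exists n\ |x_1^{g(n)}/\phi|<n\}$, where $g$ ranges over the total computable functions. By (\ref{pace}) we obtain a refinement and a computable $g$ such that the nodes $w$ of its tree satisfy
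\begin{equation}\label{speed}
|w|\geq g(n)\ \Rightarrow\ |w/\phi|\geq n .
\end{equation}

For both theorems, let $O_j$ be the open set of $x$ such that, for some $i\geq j$, the output $x/\phi$ has at least $t_i+i!$ bits and these show a hit at $i$. By hypothesis no typical sequence lies in all $O_j$. Lemma~\ref{baire} gives a further refinement $(\sigma,d)$, with tree $T$, and a number $k_0$ with $[T]\cap O_{k_0}=\emptyset$. So for $x\in\Delta(\sigma)$ with infinite output,
\begin{equation}\label{hit}
x/\phi\text{ has a hit at some }i\geq k_0\ \Rightarrow\ d(x)\geq1 .
\end{equation}

\smallskip
{\it Step 2: signals that give little profit.}
We claim that for all $s\in T$ and $\epsilon>0$ there are infinitely many $i$ with
\begin{equation}\label{fair}
u_i=s/\phi\quad\text{and}\quad\int d(x)\,\nu_{s,i}(dx)\leq d(s)+\epsilon .
\end{equation}
For Theorem~\ref{th1}, take any $i$ with $u_i=s/\phi$ and $\theta_{r_i}\leq\delta$, where $\delta$ is the constant of $d$. By (\ref{robust}), $d$ is a supermartingale for $\nu_{s,i}$, and (\ref{fair}) follows.

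For Theorem~\ref{th2}, consider the computable map that sends $n$ to the table $h(w):=d(sw)$, $|w|=g(n)$. It has infinitely many programs. So there are infinitely many $i$ such that, with $c=c_i$, the program $p_c$ computes this map, $u_i=s/\phi$ and $1/c\leq\epsilon$. Put $\Gamma(w):=\Lambda_i((sw)/\phi)$ and $l:=g(n_c)$.

Let $|w|=l$. If $sw\notin T$, then $d$ is constant above $sw$. If $sw\in T$, then $\Gamma$ is constant above $w$ by (\ref{speed}). Since $d$ and $\Gamma$ are bounded martingales, Lemma~\ref{tilt}(ii) gives
\[\int d(x)\,\nu_{s,i}(dx)=2^{-l}\sum_{|w|=l}d(sw)\Gamma(w)\leq d(s)+1/c .\]
This proves the claim.

\smallskip
{\it Step 3: the least capital without signals.}
We have $\lambda\{x/\phi\in U_i\}\leq2^{-c_i}$ and $\sum_i2^{-c_i}\leq1$. Thus almost every output lies in only finitely many $U_i$. Also $E_\sigma[d(x)]\leq d(\sigma)<1$. Hence there is $k\geq k_0$ such that
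\[A:=\{x\in\Delta(\sigma)\mid x/\phi\text{ is infinite and }\forall i\geq k\ \ x/\phi\notin U_i\}\]
meets $\{d(x)<1\}$ in a set of positive measure. Let $\alpha<1$ be the essential infimum of $d(x)$ on $A$. Put $\kappa:=4^{-k!}/2$, and fix rationals $\gamma,\eta,q$ with
\[0<6\gamma\leq(1-\alpha)\kappa,\qquad\eta=\gamma/20,\qquad\alpha-\eta<q\leq\alpha .\]

Let $G_i(v):=2^{-c_i}\Lambda_i(v)$ if $\Delta(v)$ meets $U_i$, and $G_i(v):=0$ otherwise. These are uniformly computable supermartingales. So $G:=\sum_{i\geq k}G_i$ is a finite, lower semicomputable supermartingale. For $s\sqsupseteq\sigma$ we have $\lambda_s\{x/\phi\in U_i\}\leq G_i(s/\phi)$, and therefore
\[d(s)\geq E_s[d(x)]\geq\alpha\lambda_s(A)\geq\alpha-G(s/\phi).\]
It follows that
\[H(s):=d(s)-q+2G(s/\phi)\]
is a nonnegative supermartingale on the extensions of $\sigma$, and that
\begin{equation}\label{H}
G(s/\phi)\leq H(s),\qquad d(s)\leq q+H(s).
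\end{equation}

For almost all $x\in A$ we have $G(x_1^n/\phi)\to0$. Indeed, each term of $G$ is eventually $0$ along such an $x$. Moreover $\sup_n\sum_{i\geq j}G_i(x_1^n/\phi)$ decreases in $j$, and its limit is $0$ almost surely by the maximal inequality. Since $d(x)<q+\eta$ on a subset of $A$ of positive measure, we can fix $\sigma'\sqsupseteq\sigma$ with
\begin{equation}\label{start}
H(\sigma')<\eta .
\end{equation}

\smallskip
{\it Step 4: certificates.}
Write $a^+:=\max(a,0)$. We say that $s\sqsupseteq\sigma$ {\it certifies} $u$ if there are $i$ with $u_i=u$, a length $n\geq|s|$ and a tilt $\Gamma$ of type $r_i$ at $s$ such that
\begin{equation}\label{cert}
E_s\bigl[(q-d(x_1^n))^+\,\Gamma(x_1^n)\bigr]>3\gamma .
\end{equation}
This relation does not refer to $\phi$, and it is $\W$-computably enumerable. Fix $L$ with $(3/4)^L\leq\gamma$. We claim that if $H(s)<\gamma$, then:\\
(a) $s$ certifies $s/\phi$.\\
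(b) If $s$ certifies $u$ and $|u|\geq L$, then $u_1^{|u|-L}\pre s/\phi$.

We prove (a). By (\ref{H}), $d(s)<q+\gamma<1$, so $s\in T$. Take $i\geq k$ that satisfies (\ref{fair}) with $\epsilon=\gamma$, and put $\nu:=\nu_{s,i}$.

For $j\geq k$, consider the event that $j$ is the least index $\geq k$ with $x/\phi\in U_j$. These events are disjoint, and their union has $\nu$-measure at least $1/2$ by (\ref{half}). The $j$th event is decided by the first $t_j$ output bits. It is empty if $t_j\leq|s/\phi|$, because $G(s/\phi)<1$. On this event $\psi$ selects a block of at most $k!$ bits after position $t_j$. Given the event, that block consists of ones with probability at least $4^{-k!}$. So (\ref{hit}) gives $\nu\{d(x)\geq1\}\geq\kappa$.

Using $(q-a)^+=(a-q)^+-(a-q)$, we obtain
\[\int(q-d(x))^+\,\nu(dx)\geq(1-q)\kappa-(d(s)+\gamma-q)\geq6\gamma-2\gamma=4\gamma .\]
By bounded convergence, (\ref{cert}) holds for $\Gamma(w)=\Lambda_i(w/\phi)$ and large $n$.

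We prove (b). Let $i,n,\Gamma$ satisfy (\ref{cert}). We may assume that $\Gamma$ has no active node of length $\geq n$. As $d$ is a supermartingale, Jensen's inequality gives $(q-d(w))^+\leq E_w[(q-d(x))^+]$. The function $(q-d(x))^+$ is at most $1$, and it vanishes almost everywhere on $A$ because $q\leq\alpha$. So for $\mu(dx):=\Gamma(x)\lambda_s(dx)$ we have
\[3\gamma<\sum_{j\geq k}\mu\{x/\phi\in U_j\}.\]
For $j\neq i$ the $j$th term is at most $2G_j(s/\phi)$. Indeed, it is $0$ if $\Delta(s/\phi)$ misses $U_j$. Otherwise, by Lemma~\ref{tilt}(i), it is at most
\[2^{-c_j}E_s[\Lambda_j(x/\phi)\Gamma(x)]\leq2\cdot2^{-c_j}\Lambda_j(s/\phi).\]
By (\ref{H}) these terms sum to less than $2\gamma$. Since $U_i\subset\Delta(u)$, we get $\mu\{u\pre x/\phi\}>\gamma$. In particular $u$ and $s/\phi$ are comparable. Under $\mu$ each new output bit takes a prescribed value with conditional probability at most $3/4$. Hence $|u|<|s/\phi|+L$, which gives (b).

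\smallskip
{\it Step 5: computing one decision.}
We describe a partial $\W$-computable procedure that, on input $(s,l)$ with $s\sqsupseteq\sigma$, returns $\phi(s)$ provided that $H(s)\leq\eta$ and $l=|s/\phi|$.

Let $D_1$ be the set of $x\in\Delta(s)$ such that some prefix of $x$ longer than $s$ certifies a string $u$ with $|u|>l+L$ whose $(l+1)$th bit equals $x_{|s|+1}$. Define $D_{-1}$ in the same way with ``differs from'' in place of ``equals''. Enumerate these open sets until the parts $D'_1,D'_{-1}$ found so far satisfy $\lambda_s(D'_1\cup D'_{-1})>0.9$. Return the least $b\in\{-1,1\}$ with $\lambda_s(D'_b)>3/4$, or $0$ if there is none.

Assume that $H(s)\leq\eta$ and $l=|s/\phi|$. Let $Z$ be the set of $x\in\Delta(s)$ with infinite output and with $H(x_1^n)<\gamma$ for all $n\geq|s|$. By the maximal inequality, $\lambda_s(Z)\geq0.95$. By (a) and (b), each $x\in Z$ lies in exactly one of $D_1$ and $D_{-1}$. It lies in $D_1$ if and only if the $(l+1)$th bit of $x/\phi$ equals $x_{|s|+1}$. So the procedure halts.

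If $\phi(s)=b\neq0$, then $\lambda_s(D_{-b})\leq0.05$, and hence $\lambda_s(D'_b)>0.85$. If $\phi(s)=0$, the $(l+1)$th output bit is unbiased given $x_{|s|+1}$, so both sets have $\lambda_s$-measure at most $0.55$. In each case the answer is $\phi(s)$.

\smallskip
{\it Step 6: a total rule.}
Let $\phi'$ equal $\phi$ on the proper prefixes of $\sigma'$, and $0$ on the strings incomparable with $\sigma'$. For $s\sqsupseteq\sigma'$ we define $\phi'(s)$ by recursion on length. The strings $w/\phi'$ with $w\pre s$ are already known. Run the procedure of Step 5 on $(s,|s/\phi'|)$. In parallel, approximate $G$ from below and search for $w$ with $\sigma'\pre w\pre s$ and
\[d(w)-q+2G(w/\phi')>\eta .\]
If the procedure halts first, let $\phi'(s)$ be its answer. If the search ends first, let $\phi'(s):=0$.

Call $s$ {\it safe} if $H(w)\leq\eta$ whenever $\sigma'\pre w\pre s$. If $s$ is safe, then by induction $w/\phi'=w/\phi$ for all $w\pre s$. So the search never ends, and $\phi'(s)=\phi(s)$. If $s$ is not safe, let $w$ be the shortest string that shows this. Then $w/\phi'=w/\phi$, so the search would end.

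Thus $\phi'$ is a total $\W$-computable rule. It agrees with $\phi$ along every $x\in\Delta(\sigma')$ whose prefixes of length $\geq|\sigma'|$ are all safe. By (\ref{start}) and the maximal inequality, these $x$ form a subset of $\Delta(s_0)$ of positive measure.
\qed

\medskip
For rules that consult an arbitrary table at a computable statistic of the past, we obtain an equivalence of the same form as Kamae's.

\begin{cor}\label{cor1}
Let $f:S\to\Nb$ be computable, and suppose that $n\mapsto f(x_1^n)$ is onto $\Nb$ for almost all $x$. Let $a:\Nb\to\{-1,0,1\}$ be arbitrary and $\phi(s):=a(f(s))$. The following are equivalent:\\
(i) $a$ is computable.\\
(ii) $\phi$ is admissible for $\C$.\\
(iii) $\phi$ is admissible for $\M$.\\
If $\phi$ satisfies (\ref{pace}), they are also equivalent to admissibility for $\CR$, and to admissibility for $\PR$.
\end{cor}
Proof)
Every computable rule $\phi$ is admissible for the four classes. Indeed, a martingale $M$ on the output gives the martingale $M(s/\phi)$ on the input. A place selection on the output gives two place selections on the input, one for the copied bits and one for the complemented bits, and it is fair if both of these are fair.

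Conversely, Theorem~\ref{th1} or \ref{th2} gives a computable $\phi'$ that agrees with $\phi$ along a set $Y$ of positive measure. We use a majority vote, as in \cite{lmss}. By the Lebesgue density theorem there is $s$ with $\lambda_s(Y)>2/3$. Given $j$, let $x\in\Delta(s)$ vote for the value of $\phi'$ at the first prefix of $x$ where $f$ equals $j$. Almost all $x\in Y$ vote for $a(j)$. So $a(j)$ is the only value whose votes exceed $\lambda_s$-measure $1/2$, and we find it by enumeration.
\qed

\medskip
Let $x+y$ denote bitwise addition modulo 2.

\begin{cor}\label{cor2}
For $y\in\Omega$ the following are equivalent:\\
(i) $y$ is computable.\\
(ii) Every $x\in\PR$ is a Church collective relative to $y$.\\
(iii) $x+y\in\C$ for every $x\in\PR$.\\
Hence, for each of $\PR,\CR,\M,\C$, only computable $y$ leave the class unchanged as an oracle, and only computable $y$ preserve it under addition.
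\end{cor}
Proof)
(i)$\Rightarrow$(ii) is clear. We have $x+y=x/\phi$ for $\phi(s):=(-1)^{y_{|s|+1}}$. So (ii)$\Rightarrow$(iii) is the first part of the previous proof, relative to $y$. This rule satisfies (\ref{pace}), so (iii)$\Rightarrow$(i) follows from Theorem~\ref{th2} and the majority vote with $f(s)=|s|$.
\qed

\begin{example}
Take $\Nb=\{0,1,\ldots\}$. Corollary~\ref{cor1} applies when $f(s)$ is the length of $s$, the number of ones in $s$, or the length of its final run of ones. By recurrence of the simple random walk, it also applies when $f(s)$ codes the number of ones minus the number of zeros. Thus the rule ``select whenever the walk is in $B$'', for $B\subset\mathbb Z$, preserves Church's collectives if and only if $B$ is computable.
\end{example}

In the next three examples we use that the four classes are closed under adding and removing finite prefixes.

\begin{example}[The probability can be small]\label{ex2}
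Let $\phi_0$ be any rule and $\epsilon>0$. Martingales on the output pull back to martingales on the input, so for almost all $x$ the output $x/\phi_0$ is finite or in $\PR$. Take a closed set $Q$ of such $x$ with $\lambda(Q)>1-\epsilon$. Let $\phi$ equal $\phi_0$ on the prefixes of members of $Q$, and $1$ elsewhere. For $x\notin Q$ the output is a finite string followed by a tail of $x$. Hence $\phi$ is admissible for all four classes.

Now let $\phi_0(s)=y_{|s|+1}$, where $y$ is noncomputable and has positive lower density. Then $\phi$ satisfies (\ref{pace}). No computable rule agrees with $\phi$ with probability $\geq\epsilon$, since otherwise a majority vote would compute $y$.
\end{example}

\begin{example}[Agreement on a whole cylinder can fail]
Let $y$ be noncomputable. Put $\phi(s):=y_{|s|+1}$ if more than $3/4$ of the bits of $s$ are zeros, and $\phi(s):=1$ otherwise. This rule omits only finitely many bits of any collective, so it is admissible for all four classes. Its restriction to the extensions of any string computes $y$.
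\end{example}

\begin{example}[There is no Borel criterion]\label{ex4}
Let $Q\subset\PR$ be a nonempty perfect closed set. For finite sequences $t$ of natural numbers, we choose prefixes $\sigma_t\pre\rho_t$ of members of $Q$, with $\rho_\emptyset$ empty. Given $\rho_t$, let $\sigma_{t0},\sigma_{t1},\ldots$ be pairwise incomparable extensions of $\rho_t$. Let $\rho_{tj}$ contain more than $2|\sigma_{tj}|$ ones after its prefix $\sigma_{tj}$.

For a tree $R$ on $\Nb$, let $\phi_R(s):=0$ if $\sigma_t\pre s$ and $s0\pre\rho_t$ for some nonempty $t\in R$, and $\phi_R(s):=1$ otherwise. Each $s$ concerns at most one $t$, so $R\mapsto\phi_R$ is continuous.

If $R$ is well-founded, then $\phi_R$ omits only finitely many bits of each $x$, so it is admissible. An infinite branch of $R$ gives $x\in Q$ whose output has frequency of ones above $2/3$ infinitely often, so in that case $\phi_R$ is not admissible. The well-founded trees do not form a Borel set \cite{kechris}. Hence, for each of the four classes, the admissible place selections do not form a Borel set. Since $Q$ is nowhere dense, every $\phi_R$ is locally computable, so local computability does not imply admissibility.
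\end{example}

\section{Discussion}
Kamae's condition is Borel, and it is both necessary and sufficient. By Example~\ref{ex4}, no such condition exists for general place selections and the four classes above. By Example~\ref{ex2}, an admissible rule can behave arbitrarily outside a set of small probability. Theorem~\ref{th1} shows that a rule which preserves collectives must nevertheless be computable on a set of positive probability.

This conclusion fails for normal numbers and for Martin-L\"of randomness. Every Sturmian sequence $y$, computable or not, is admissible for normal numbers by Kamae's theorem. Every $K$-trivial $y$ is low for Martin-L\"of randomness \cite{nies}, and is therefore admissible for it. When such a $y$ is noncomputable, the majority vote shows that its rule is not locally computable.

The assumption (\ref{pace}) is used only to obtain (\ref{speed}), which tells the test how far to examine the gambler before it chooses a signal. We do not know whether Theorem~\ref{th2} holds without it.

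\end{document}
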